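# Quantum Group Testing with Graph Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Karbasi and Zadimoghaddam showed that up to $d$ defective vertices of a connected $n$-vertex graph $G$ can be located with about $d\log n+CC$ tests on connected sets. Here $CC$ is the largest number of components left by deleting at most $d-1$ vertices. No classical strategy does much better. We ask how far the bound can be improved when the same tests may be made in quantum superposition.**

We prove a lower bound $\Omega(\Lambda(G,d))$ for an explicit graph parameter $\Lambda$, and an upper bound $\tilde O(\Lambda(G,d+t)\cdot d/t)$ for every $1\le t\le d$. On every connected graph, this determines the quantum optimum up to factors polylogarithmic in $n$, for all but a $1/\log n$ fraction of the values of $d$. We also prove that $\tilde O(\sqrt{d\cdot CC})$ tests suffice for every $d$. In particular, $d$-connected graphs need only $\tilde O(\sqrt d)$ tests, while graphs of bounded degree admit no more than a logarithmic speed-up.

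## I. Introduction

Group testing [1] looks for a set $D$ of at most $d$ defective items among $n$ by examining pools of items. When the items are nodes of a network and a pool is the route of a probe, the only available questions have the form:

"Does this connected set of vertices meet $D$?"

Karbasi and Zadimoghaddam [2] found the parameter that controls the adaptive version of this problem. Let $CC(G,s)$ be the largest number of components obtainable by deleting at most $s$ vertices of $G$. Their algorithm uses $CC(G,d-1)+O(d\log n)$ tests, and their lower bound is $\max\{CC(G,d-1)-1,\ d\log(n/d)\}$. Since $d$ tests are always necessary, the classical optimum is $d+CC(G,d-1)$ up to a logarithmic factor.

A substantial improvement must therefore come from a stronger way of using the tests. Without graph constraints, quantum queries provide one: Belovs [3] showed that $\Theta(\sqrt d)$ of them are necessary and sufficient. His construction uses arbitrary subsets, which need not be connected. They can be joined through non-defective vertices, but finding such vertices is part of the problem.

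Let $Q(G,d)$ be the optimal number of quantum tests on connected sets, for a connected graph $G$. Our contributions are the following.

- We prove $Q(G,d)=\Omega(\Lambda(G,d))$, where $\Lambda$ is a refinement of $CC$ (Theorem IV.4).
- We prove $Q(G,d)=\tilde O\big(\max_{s<d}\sqrt{(d-s)\,CC(G,s)}\big)$ for every $d$ (Theorem IV.9). Thus the sum of $d$ and $CC(G,d-1)$ can always be replaced by their geometric mean.
- We prove $Q(G,d)=\tilde O(\Lambda(G,d+t)\cdot d/t)$ for $1\le t\le d$ (Theorem IV.10). Hence the lower bound is tight up to polylogarithmic factors, except possibly at the few values of $d$ just below a sharp increase of $\Lambda$ (Corollary IV.13).
- We determine $Q$ up to such factors, with no exceptional values, for $d$-connected graphs, for graphs of bounded average degree, and for near-optimal spectral expanders with $d\le n/4$. We also show that, unlike the classical optimum, $Q$ is not determined by $d$ and $CC$.

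Section II discusses earlier work. Section III fixes the model and the quantum tools that we quote. Section IV contains the results and proofs.

## II. Related Work

Non-adaptive testing on graphs was studied by Harvey et al. [4], Cheraghchi et al. [5], and Spang and Wootters [6]. Two-stage designs appear in [7]. These works are classical. The closest classical work is [2], from which we take the parameter $CC$ and the idea of fixing a separator to be defective.

Quantum group testing was introduced by Ambainis and Montanaro [8]. Belovs [3] settled its query complexity, which is the case $G=K_n$ of our problem. Montanaro and Shao [9] gave a time-efficient algorithm. The closest work on restricted quantum queries is that of Cornelissen et al. [10]. They learn an arbitrary string by checking guesses on a prescribed family of subsets, such as intervals, and note that their results do not apply to group testing. We know of no earlier quantum bounds for a general constraint graph. In such a graph, the admissible tests need not be closed under subsets, unions or intersections.

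We borrow several techniques. The lower bound uses Ambainis's adversary method [11]. Repeated Grover searches [12] are amortized as in Kothari [13]. The sampling in Lemma IV.5 is in the style of Clarkson [14], and the maximum-degree ordering in Lemma IV.8 is that of Kleitman and Winston [15]. Lemma IV.12 uses Awerbuch's ball growing [16]. The torso is a standard notion from graph minor theory.

## III. Setting and Notation

The graph $G=(V,E)$ is known and connected, with $n\ge2$ vertices, and $1\le d\le n$. The unknown set $D\subseteq V$ has at most $d$ elements. A vertex or set is *good* if it avoids $D$. A test $T$ is *admissible* if the induced subgraph $G[T]$ is connected, and *positive* if it meets $D$.

A quantum test applies the map
$$|T,z\rangle\mapsto|T,\ z\oplus[T\cap D\ne\emptyset]\rangle,$$
where the first register ranges over admissible tests. We define $Q(G,d)$ as the least number of quantum tests with which every $D$ can be identified with probability at least $2/3$. Only tests are counted, not running time.

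Logarithms are binary. The symbols $\tilde O$ and $\tilde\Theta$ hide a fixed power of $\log n$. The maximum degree of a graph $H$ is $\Delta(H)$. We quote three facts.

**Fact 1** (Ambainis [11]). *Let $\mathcal A,\mathcal B$ be disjoint nonempty sets of bit strings. Suppose each string of $\mathcal A$ is at Hamming distance one from at least $m$ strings of $\mathcal B$, and each string of $\mathcal B$ is at distance one from at least $m'$ strings of $\mathcal A$. Then distinguishing $\mathcal A$ from $\mathcal B$ takes $\Omega(\sqrt{mm'})$ quantum queries to single bits.*

**Fact 2** (Grover search [12], [13]). *Given a list of admissible tests and a desired outcome, the first test with that outcome can be found with $\tilde O(\sqrt j)$ quantum tests, where $j$ is its position. If there is none, this is reported at the same cost, with $j$ the length of the list.*

**Fact 3** (Belovs [3, Theorem 3]). *A bit string with at most $M$ ones can be learned with $O(\sqrt M)$ quantum queries for the OR of an arbitrary subset of its bits.*

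We apply Fact 3 as follows. Let $K$ be a nonempty good connected set, and let each $K\cup A_i$ be connected. Then $K\cup\bigcup_{i\in I}A_i$ is admissible for every $I$. So if at most $M$ of the sets $A_i$ meet $D$, they can be listed with $O(\sqrt M)$ tests.

Our algorithms call these subroutines polynomially many times in $n$. By repetition, each call fails with probability at most $n^{-C}$, for as large a constant $C$ as we need. We analyze runs in which no call fails, and halt any run that exceeds the resulting bounds.

## IV. Main Results

We begin with the parameters and the lower bound. The algorithms follow.

**Definition IV.1.** *For $Y\subseteq V$, the torso $G^Y$ is the graph on $Y$ in which two vertices are adjacent if $G$ has a path between them with no interior vertex in $Y$. For a nonempty graph $H$, let*
$$\rho(H)=\max_{\emptyset\ne U\subseteq V(H)}\frac{|U|}{\sqrt{1+\Delta(H[U])}}.$$

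**Definition IV.2.** *For every integer $d\ge1$, let $\Lambda(G,d)$ be the larger of*
$$\Lambda_1=\max_{1\le|Y|\le d}\rho(G^Y),\qquad \Lambda_2=\max_{0\le s<d}\sqrt{CC(G,s)\cdot\min\{CC(G,s),\,d-s\}}.$$
*Also let*
$$\Gamma(G,d)=\max_{0\le s<d}\sqrt{(d-s)\,CC(G,s)}.$$

The function $\Lambda(G,\cdot)$ is nondecreasing and takes values in $[1,n]$.

**Lemma IV.3.** *For $d\le n$, we have $\sqrt d\le\Lambda\le\sqrt8\,\Gamma$ and $\Gamma\le\max\{\Lambda,d\}$.*

*Proof:* Taking $U=Y$ of size $d$ gives $\Lambda\ge\sqrt d$. Each term of $\Gamma$ either equals the corresponding term of $\Lambda_2$ or is at most $d$. Clearly $\Lambda_2\le\Gamma$, and $s=0$ gives $\Gamma\ge\sqrt d$.

It remains to bound $\Lambda_1$. Take $U\subseteq Y$ with $|Y|\le d$, and put $u=|U|$ and $B=1+\Delta(G^Y[U])$. If $u<2B$, then $u^2/B<2d\le2\Gamma^2$.

Otherwise $G^Y[U]$ has an independent set $I$ of size $\lfloor u/(2B)\rfloor\ge u/(4B)$. Let $S$ consist of $Y\setminus U$ and the torso neighbors of $I$ in $U$. Then $|S|\le d-u/2$. On any path leaving a vertex of $I$, the next vertex of $Y$ lies in $S$. So the vertices of $I$ lie in different components of $G-S$, and $\Gamma^2\ge u^2/(8B)$. ∎

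**Theorem IV.4.** *$Q(G,d)=\Omega(\Lambda(G,d))$.*

*Proof:* For each of $\Lambda_1$ and $\Lambda_2$, we give a family of instances on which every admissible test is constant or reports the state of one fixed vertex. Fact 1 then applies.

For $\Lambda_1$, take $Y,U,u,B$ as above. Let $D=Y\setminus W$, where $W$ is an independent set of $G^Y[U]$. A connected set with two or more vertices in $Y$ contains two that are adjacent in $G^Y$, so it is always positive. Every other test depends on at most one vertex.

Put $k=\lceil u/(2B)\rceil$, and compare $|W|=k-1$ with $|W|=k$. An independent set of size $k-1$ has at least $u-(k-1)B\ge u/2$ independent extensions by one vertex. An independent set of size $k$ has $k$ subsets of size $k-1$. Fact 1 gives $\Omega(\sqrt{uk})=\Omega(u/\sqrt B)$.

For $\Lambda_2$, take $S$ with $|S|\le s$ such that $G-S$ has $c=CC(G,s)$ components. Let $U$ contain one vertex from each component. Put $k=\min\{d-s,\lceil c/2\rceil\}$, and let $D=S\cup W$, where $W\subseteq U$ has size $k-1$ or $k$. A test that meets $S$ is always positive. Any other admissible test contains at most one vertex of $U$. Fact 1 applies with $m=c-k+1\ge c/2$ and $m'=k\ge\frac12\min\{c,d-s\}$. ∎

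### A. Subroutines

The first subroutine, Sweep, examines many paths at once. One defective may lie on a great many of them, so applying Fact 3 directly would be too expensive.

**Lemma IV.5** (Sweep). *Let $K$ be a good connected set, let $P_1,\dots,P_m$ be paths starting in $K$, with $m\le n$, and let $k\ge1$. With $\tilde O(\sqrt k)$ tests and failure probability $n^{-C}$, one can find $F\subseteq D\cap\bigcup_iP_i$ such that either*

- *$|F|=k$, or*
- *$|F|<k$ and every $P_i$ that avoids $F$ is good.*

*Proof:* Let $R_0=\{1,\dots,m\}$. For $j<J$, obtain $R_{j+1}$ by keeping each element of $R_j$ independently with probability $1/2$. For $F\subseteq V$, let $\mathcal B(F)$ index the paths that meet $D$ and avoid $F$.

For fixed $F$ and $j$, the probability that $|\mathcal B(F)\cap R_j|>M$ while $\mathcal B(F)\cap R_{j+1}=\emptyset$ is at most $2^{-M}$. There are at most $(n+1)^k$ sets $F$ of size less than $k$. We can therefore choose $J=O(\log n)$ and $M=O(k\log n)$ so that, with the required probability, $R_J=\emptyset$ and
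$$\mathcal B(F)\cap R_{j+1}=\emptyset\ \Longrightarrow\ |\mathcal B(F)\cap R_j|\le M\qquad\text{for all } j<J,\ |F|<k.\tag{1}$$

Start with $F=\emptyset$ and process $j=J-1,\dots,0$. On entering level $j$, we maintain $\mathcal B(F)\cap R_{j+1}=\emptyset$. By (1), at most $M$ of the paths indexed by $R_j$ that avoid $F$ are positive. List them by Fact 3.

Next, find the first defective on each listed path by simultaneous binary search. Each step asks about at most $M$ prefixes and is one more application of Fact 3. Add these defectives to $F$, so that $\mathcal B(F)\cap R_j=\emptyset$. If $|F|\ge k$, return $k$ of its elements.

If this never happens, we end with $\mathcal B(F)=\emptyset$. We used Fact 3 at most $O(\log^2n)$ times. ∎

The next lemma supplies either paths to sweep or a small separator.

**Lemma IV.6.** *Let $K$ be a nonempty connected set in a graph $H$, let $U\subseteq V(H)\setminus K$, and let $b,k$ be positive integers. One of the following holds.*

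*(a) There are $2bk$ paths from $K$ to distinct vertices of $U$, with each vertex outside $K$ on at most $b$ of them.*

*(b) There is $X'\subseteq V(H)\setminus K$ such that the component $C$ of $H-X'$ containing $K$ satisfies $b|X'|+|C\cap U|<2bk$.*

*Proof:* Use $K$ as a source. Give every other vertex capacity $b$ and every edge infinite capacity. Join each vertex of $U$ to a sink by an arc of capacity one. An integral flow of value $2bk$ gives (a). Otherwise some cut has capacity less than $2bk$. It consists of a vertex set $X'$ and some sink arcs, which must include those leaving $C\cap U$. This gives (b). ∎

Both algorithms maintain a partition of $V$ into known defectives $S$, known good vertices $Z$, and undecided vertices $U$. They work in *epochs*, each consisting of repeated calls to Algorithm 1. Every epoch starts with two empty sets: $X$, which collects separators, and $A$, which collects regions set aside. At all times, $H$ denotes the current graph $G-(S\cup X\cup A)$, or its vertex set.

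> **Algorithm 1** Round$(b,k,\sigma)$
>
> 1. Order $U\cap H$ uniformly at random and find its first good vertex $v$ by Fact 2. If there is none, move $U\cap H$ to $S$ and stop. Otherwise move the vertices before $v$ to $S$, move $v$ to $Z$, and put $K=\{v\}$.
> 2. Repeat $\lceil\log\sigma\rceil$ times: run Sweep on one edge from $K$ to each neighbor of $K$ in $H$, and move its output $F$ to $S$. If $|F|=k$, stop (a *hit*). Otherwise add the remaining neighbors to $K$ and to $Z$.
> 3. If $|K|<\sigma$, stop (a *miss*).
> 4. Apply Lemma IV.6 to $H$, $K$ and $U\cap H$.
>    - In case (a), run Sweep on the paths and move $F$ to $S$. If $|F|=k$, stop (a *hit*). Otherwise move the ends of the paths that avoid $F$ to $Z$ (a *clearing*).
>    - In case (b), add $X'$ to $X$ and $C$ to $A$ (a *cut*).

**Lemma IV.7.** *Algorithm 1 has the following properties.*

1. *A hit adds at least $k$ vertices to $S$. A clearing moves at least $bk$ vertices from $U$ to $Z$.*
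2. *After $a$ cuts in an epoch, $|X|\le2ka$ and $|U\setminus H|\le2bka$. The regions set aside are $a$ distinct components of $G-(S\cup X)$, each of size at least $\sigma$, and $H$ is the union of the other components.*
3. *Any $N$ rounds that add at most $m$ vertices to $S$ use $\tilde O\big(N\sqrt k+\sqrt{N(m+N)}\big)$ tests.*

*Proof:* Sweep returns vertices of $H$, so they are new to $S$. In a clearing, $F$ avoids $K$ and meets fewer than $bk$ of the $2bk$ paths. This proves the first claim.

In a cut, $|X'|<2k$ and $|X'|+|C\cap U|<2bk$. By induction $H$ is a union of components of $G-(S\cup X)$, so $C$ becomes such a component once $X'$ is added to $X$. It remains one, because later additions to $S$ and $X$ in the epoch come from $H$. Finally, $C$ contains $K$.

Each round makes $O(\log n)$ calls to Sweep. The positions $j$ in Step 1 sum to at most $m+N$, so the last claim follows from the Cauchy–Schwarz inequality. ∎

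Once few candidates remain, we finish on the torso.

**Lemma IV.8.** *Given a nonempty set $Y\supseteq D$, one can identify $D$ with $\tilde O(\rho(G^Y))$ tests.*

*Proof:* Write $\rho=\rho(G^Y)$, and let $U\subseteq Y$ be the undecided set. It suffices to reduce its size from $u$ to at most $u/2$ with $\tilde O(\rho)$ tests. Put $B=\lceil(u/(2\rho))^2\rceil$. By the definition of $\rho$, any set of more than $u/2$ vertices induces a subgraph of $G^Y$ with maximum degree at least $B-1$.

While $|U|>u/2$, take the following step. Form a list $v_1,v_2,\dots$ by repeatedly removing a vertex of maximum degree from $G^Y[U]$, until at most $u/2$ vertices remain. Find the first good $v_j$ by Fact 2. If there is none, the whole list is defective, and we are done at cost $\tilde O(\sqrt u)\le\tilde O(\rho)$.

Otherwise choose $B-1$ torso neighbors of $v_j$ in $U\setminus\{v_1,\dots,v_j\}$. Each is joined to $v_j$ by a path whose interior avoids $Y$ and is therefore good. Fact 3, with $K=\{v_j\}$, decides these neighbors.

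This step decides $x=j+B-1\ge B$ vertices at cost $\tilde O(\sqrt x)\le\tilde O(x/\sqrt B)$. All such steps together cost $\tilde O(u/\sqrt B)=\tilde O(\rho)$. ∎

### B. An Algorithm Governed by $CC$

**Theorem IV.9.** *For every connected $G$ and every $1\le d\le n$,*
$$Q(G,d)=\tilde O(\Gamma(G,d))\le\tilde O\big(\sqrt{d\cdot CC(G,d-1)}\big).$$

*Proof:* We work in phases and stop if $|S|=d$. At the start of a phase, put
$$r=d-|S|,\qquad c=CC(G,d-\lceil r/2\rceil).$$
The phase ends as soon as $D$ is identified or $S$ has gained at least $r/4$ vertices. There are $O(\log n)$ phases, and $rc\le2\Gamma^2$. So it suffices to run one phase with $\tilde O(\sqrt{rc})$ tests. Until the phase ends, $|S|<d-3r/4$, and hence
$$G-(S\cup X)\text{ has at most }c\text{ components whenever }|X|\le r/4.\tag{2}$$

*Case $c>r/16$.* We speed up the algorithm of [2] by Fact 2. Find the first positive component among the components of $G-S$ not yet discarded, and discard those before it. If there is none, then $D=S$. Otherwise order that component so that all its prefixes are connected, find a defective by binary search, add it to $S$, and repeat.

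There are at most $r$ searches. Discarded components remain components of $G-S$, so by (2) there are at most $c$ of them. By Cauchy–Schwarz, the cost is $\tilde O(\sqrt{r(c+r)}+r)=\tilde O(\sqrt{rc})$.

*Case $c\le r/16$.* Put $k=\lfloor r/(16c)\rfloor\ge r/(32c)$. Before each epoch, check whether $|S\cup U|\le d$. If so, Lemma IV.8 with $Y=S\cup U$ identifies $D$. This happens once in the whole algorithm and costs $\tilde O(\Gamma)$ by Lemma IV.3, so we count it separately from the phases.

Otherwise $u=|U|>3r/4$. Put $b=\lceil u/r\rceil\le2u/r$, and call Round$(b,k,1)$ until $|U|\le u/2$.

An epoch has at most $c$ cuts. Indeed, after $c+1$ cuts we would have $|X|\le2k(c+1)\le r/4$, and Lemma IV.7 would contradict (2). It follows that $|U\setminus H|\le2bkc\le u/4$. Thus $U\cap H$ is nonempty at the start of each round, and a round that stops in Step 1 ends the epoch.

There are no misses, since $\sigma=1$. An epoch has at most $u/(bk)\le32c$ clearings, and the phase has at most $r/k\le32c$ hits. The $O(\log n)$ epochs therefore contain $\tilde O(c)$ rounds. By Lemma IV.7, they cost $\tilde O(c\sqrt k+\sqrt{c(r+c)})=\tilde O(\sqrt{rc})$. ∎

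### C. Matching the Lower Bound

The preceding analysis limits the number of cuts by counting all components alike. To reach $\Lambda$, we make sure that every region set aside is large. This is the purpose of Step 2 of Algorithm 1.

**Theorem IV.10.** *For every connected $G$ and all integers $1\le t\le d\le n$,*
$$Q(G,d)=\tilde O\Big(\frac dt\,\Lambda(G,d+t)\Big).$$

Write $L=\Lambda(G,d+t)$. If $L>t/16$, then $\Gamma(G,d)\le\max\{L,d\}\le16dL/t$, and Theorem IV.9 suffices. So assume $L\le t/16$, and put
$$k=\big\lfloor(t/(16L))^2\big\rfloor\ge1.$$
Since $L\ge\sqrt d\ge\sqrt t$, we have $k\le t/256$. We prove two lemmas under these assumptions.

**Lemma IV.11.** *If $R\subseteq V$ and $|R|\le d+t/2$, then $\sum_C\min\{|C|,k\}\le t/16$, where $C$ ranges over the components of $G-R$.*

*Proof:* Otherwise choose a set $W$ of $\lfloor t/16\rfloor+1\le t/2$ vertices of $G-R$, with at most $k$ in each component. Put $Y=R\cup W$, so that $|Y|\le d+t$. Vertices of $W$ in different components are not adjacent in $G^Y$. Hence $\rho(G^Y)\ge|W|/\sqrt k>L$, a contradiction. ∎

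Call a good vertex of $H$ *stuck* if its ball of radius $\lceil\log k\rceil$ in $H-D$ has fewer than $k$ vertices.

**Lemma IV.12.** *An epoch of calls to Round$(b,k,k)$ has at most $t/(16k)$ cuts. At the start of each of its rounds, at most $t/8$ vertices are stuck.*

*Proof:* Suppose there have been $a$ cuts, with $ak\le t/16$. After one more, $|X|\le2k(a+1)\le t/2$. Each region set aside has at least $k$ vertices, so Lemma IV.11 with $R=S\cup X$ gives $(a+1)k\le t/16$. This proves the first claim by induction. It also shows that $|X|\le t/8$ throughout.

For the second claim, start with $H'=H-D$, which is a union of components of $G-(D\cup X)$. While $H'$ contains a stuck vertex, let $B_0,B_1,\dots$ be the balls around it in $H'$. These are contained in its balls in $H-D$, so they cannot double in size $\lceil\log k\rceil$ times. Hence some $i<\lceil\log k\rceil$ has $|B_{i+1}|<2|B_i|$ and $|B_i|<k$. Call $B_i$ a *core* and $B_{i+1}\setminus B_i$ its *shell*, and remove both from $H'$.

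Each shell is smaller than its core. At any time, the cores are distinct components of $G-R$, where $R$ consists of $D$, $X$ and the shells so far.

Suppose the total size of the cores ever exceeds $t/16$. When it first does, it is at most $t/16+k\le t/8$. Then $|R|\le d+t/4$, contradicting Lemma IV.11. So at most $t/8$ vertices are ever removed, and they include every stuck vertex. ∎

*Proof of Theorem IV.10:* Before each epoch, put $e=n-|Z|-d$. If $e\le t$, finish by Lemma IV.8 with $Y=V\setminus Z$, at cost $\tilde O(L)$. Otherwise put $b=\lceil e/t\rceil\le2e/t$, and call Round$(b,k,k)$ until $n-|Z|-d\le e/2$. There are $O(\log n)$ epochs.

At the start of a round, the number of good undecided vertices is $n-|Z|-|D|>e/2$. By Lemmas IV.7 and IV.12,
$$|U\setminus H|\le 2b\cdot t/16\le e/4.$$
So $U\cap H$ contains more than $e/4>t/4$ good vertices, and Step 1 picks one of them uniformly. Unless there is a hit, Step 2 grows $K$ into the ball of radius $\lceil\log k\rceil$ around $v$ in $H-D$. A miss therefore requires $v$ to be stuck. By Lemma IV.12, this has probability at most $1/2$, whatever happened earlier.

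There are at most $d/k$ hits in all. Each epoch has at most $t/(16k)$ cuts and at most $e/(2bk)+1=O(t/k)$ clearings. Thus the number of rounds that are not misses is $O((d/k)\log n)$, and the expected number of all rounds is at most twice this bound.

By Markov's inequality, $O((d/k)\log n)$ rounds suffice with probability at least $9/10$. Lemma IV.7 bounds their cost by $\tilde O(d/\sqrt k)=\tilde O(dL/t)$. ∎

**Corollary IV.13.** *For every connected $G$ and every $m\le n$, all but at most $m/\log n$ of the integers $d\in[1,m]$ satisfy*
$$Q(G,d)=\tilde\Theta(\Lambda(G,d)).$$

*Proof:* Put $\varepsilon=1/\log^2n$. Call $d$ exceptional if $\Lambda(G,d+\lfloor\varepsilon d\rfloor)>2\Lambda(G,d)$, and let $g=\lfloor\varepsilon m\rfloor$. If $g=0$, no $d\le m$ is exceptional. Otherwise every exceptional $d\le m$ has $\Lambda(G,d+g)>2\Lambda(G,d)$. Since $\Lambda$ is nondecreasing with values in $[1,n]$, this happens at most $\log n$ times in each residue class modulo $g$. So there are at most $m/\log n$ exceptions.

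Now let $d$ be non-exceptional. If $\varepsilon d\ge1$, use Theorem IV.10 with $t=\lfloor\varepsilon d\rfloor$. If not, then $\Gamma\le\max\{\Lambda,d\}\le\Lambda/\varepsilon$, and Theorem IV.9 applies. The lower bound is Theorem IV.4. ∎

### D. Examples

*Highly connected graphs.* If $G$ is $d$-connected, then $\Gamma=\sqrt d$, and so $Q(G,d)=\tilde\Theta(\sqrt d)$. Up to logarithms, the constraint costs nothing. The connectivity cannot be lowered by one. For $2\le d\le n/2$, the graph $K_{d-1,n-d+1}$ is $(d-1)$-connected and has $\Lambda_2\ge\sqrt{n/2}$.

*Sparse graphs.* Let $G$ have average degree $\delta$. At least half of its vertices have degree at most $2\delta$. Among them, choose an independent set of size $\lfloor d/(6\delta)\rfloor$ greedily. Deleting its at most $d/3$ neighbors isolates its vertices, so
$$\Lambda(G,d)=\Omega(d/\delta).\tag{3}$$
By Lemma IV.3, $\Gamma=O(\delta\Lambda)$. For bounded $\delta$, and in particular for trees and planar graphs, we get $Q(G,d)=\tilde\Theta(\Gamma(G,d))$ for every $d$. On the star this is $\tilde\Theta(\sqrt{dn})$ for $d\ge2$.

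If the maximum degree is bounded, then $CC(G,d-1)=O(d)$. By (3), the classical algorithm of [2] is then within a factor $O(\log n)$ of the quantum optimum.

*Two graphs with the same $CC$.* Let $2\le c\le d/2$, and join one hub to every vertex of $c$ disjoint cliques. Whatever the clique sizes, $CC(G,s)=c$ for all $s\ge1$.

- Suppose every clique has at least $d$ vertices. Let $Y$ consist of the hub and $\lfloor(d-1)/c\rfloor$ vertices from each clique. Then $\rho(G^Y)=\Omega(\sqrt{cd})$, so $Q=\tilde\Theta(\sqrt{cd})$. Here the geometric mean in Theorem IV.9 is attained.
- Suppose all cliques but one are single vertices. Then $\Lambda(G,2d)\le c+\sqrt{2d}$ and $\Lambda(G,d)\ge\max\{c,\sqrt d\}$, so $Q=\tilde\Theta(c+\sqrt d)$.

For $c\approx\sqrt d$, the two costs are about $d^{3/4}$ and $d^{1/2}$.

*Expanders.* Let $G$ be $\delta$-regular with $\delta>324$, and let every adjacency eigenvalue but the largest have absolute value at most $3\sqrt\delta$. We claim that
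$$Q(G,d)=\tilde\Theta\big(\sqrt d+d/\delta\big)\qquad\text{for all }d\le n/4.$$
The lower bound follows from (3) and Lemma IV.3. For the upper bound we use the expander mixing lemma [17]. It implies that disjoint sets $A,B$ with no edges between them satisfy
$$|A||B|\le(9/\delta)(n-|A|)(n-|B|).\tag{4}$$

Let $|Y|\le2d$. Then $G-Y$ has a component $C$ with at least $n/6$ vertices. Otherwise its components could be grouped into two sets of size at least $n/6$, contradicting (4).

Let $R$ be the set of vertices outside $C$ with no neighbor in $C$. Since $V\setminus C\subseteq Y\cup R$, inequality (4) gives $|R|\le(54/\delta)(|Y|+|R|)$. Hence $|R|=O(d/\delta)$. The graph $G-Y$ has at most $1+|R|$ components, and $Y\setminus R$ is a clique of $G^Y$. Therefore $\Lambda(G,2d)=O(\sqrt d+d/\delta)$, and Theorem IV.10 with $t=d$ proves the claim.

## V. Conclusion

We have bounded how far quantum queries can improve adaptive group testing with connected tests. On every connected graph, the optimum lies between $\Omega(\Lambda(G,d))$ and $\tilde O(\Lambda(G,d+t)\cdot d/t)$ for $1\le t\le d$.

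Some logarithmic gap is unavoidable. On a path with $d=1$ we have $\Lambda=1$, but the problem contains ordered search, which needs $\Omega(\log n)$ quantum queries [18].

We have not shown that $Q(G,d)=\tilde O(\Lambda(G,d))$ at the exceptional values of Corollary IV.13. Whether this holds is open.
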